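# All or Nothing: The Value of a Single Bypass Edge Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jalali, Effros and Ho studied acyclic multiple-unicast networks of error-free links in which all traffic crosses one relay node, except for what is carried by one bypass edge of capacity $\delta$. Without the bypass, routing is optimal. With it, a session gains between $0$ and $\delta$ when the other rates are held fixed. We show that no algorithm can narrow this interval on all such networks. From an integer set function $h$, we construct a four-session network with the following property. If $h$ is a limit of entropy functions, the gain is exactly $\delta$ for every $\delta\le1$. Otherwise, it is exactly zero for every $\delta$. By a theorem of Yashfe, it is undecidable which case holds. With three sessions, a gain of zero cannot be distinguished from a gain of at least $(1-\epsilon)\delta$. The construction also gives a network in which nonlinear codes gain $\delta$ from the bypass, while linear codes gain nothing at the same fixed rates.

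## I. Problem Statement

Jalali, Effros and Ho [1] asked how much a single edge can contribute to the capacity region of a network. Their main theorem concerns multiple-unicast networks $\mathcal N$ whose sources are separated from the sinks by one node $a$ and one edge $e$ of capacity $\delta$. We call $a$ the *hub* and $e$ the *bypass*. They proved that deleting $e$ costs each session at most $\delta$. The remaining network $\mathcal N'$ is solved by cut-set bounds, so the capacity region of $\mathcal N$ lies between two computable regions that differ by $\delta$ in each coordinate.

We ask whether a more careful analysis could determine how much of this $\delta$ is really available. Fix the rates of all sessions but one at values that $\mathcal N'$ supports. The *value* $\Delta$ of the bypass is the increase that it allows in the rate of the remaining session. The cut-set bounds used in [1] give
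$$0\le\Delta\le\delta .$$

We prove that the two ends of this interval cannot be told apart. For four sessions and integer capacities on all other edges, it is undecidable which of the following holds, even under the promise that one of them does.

- Every bypass of capacity $\delta\le1$, however thin, has value $\delta$.
- Every bypass, however large its capacity, has value $0$.

In this sense, the uncertainty of $\delta$ left by [1] is the least that any algorithm can guarantee. The result concerns the gain of one session in the closed capacity region, with the other rates fixed. We make no claim about approximations in which every rate may change.

## II. Notation

Let $[m]=\{1,\dots,m\}$. Script letters denote sets, and $Z_{\mathcal A}=(Z_i)_{i\in\mathcal A}$. Logarithms are to base two.

The entropy function of finitely valued random variables $Z_1,\dots,Z_m$ is the map $\mathcal A\mapsto H(Z_{\mathcal A})$. The closure of the set of all such functions is denoted by $\overline{\Gamma_m^*}$. It is a convex cone [2].

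We call a function $h:2^{[m]}\to\mathbb Z$ *admissible* if $h(\emptyset)=0$, $h([m])\ge1$, and $0\le h(\mathcal A)\le h([m])$ for all $\mathcal A$. Every nonzero integer point of $\overline{\Gamma_m^*}$ is admissible.

## III. System Model

A $k$-unicast network is a directed acyclic graph with edge capacities and $k$ source–sink pairs. In a code of block length $n$, source $s$ holds a uniform message $M_s$ of $nR_s$ bits, and the messages are independent. An edge of capacity $C$ carries at most $nC$ bits, computed from whatever its tail holds or receives. Sink $s$ must recover $M_s$. The capacity region $\mathcal R(\mathcal N)$ is the closure of the set of rate vectors achievable with arbitrarily small error probability.

A *hub network* is a $k$-unicast network whose nodes are partitioned into $\mathcal V_1$, $\{a\}$ and $\mathcal V_2$, with the sources in $\mathcal V_1$ and the sinks in $\mathcal V_2$. One edge $e$, of capacity $\delta$, goes from $\mathcal V_1$ to $\mathcal V_2$. Every other edge lies inside $\mathcal V_1$, lies inside $\mathcal V_2$, goes from $\mathcal V_1$ to $a$, or goes from $a$ to $\mathcal V_2$. This is the structure treated in Theorem 1 of [1]. Deleting $e$ gives $\mathcal N'$.

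Fix rates with $(R_1,\dots,R_{k-1},0)\in\mathcal R(\mathcal N')$. For $\mathcal M\in\{\mathcal N,\mathcal N'\}$, let
$$\rho(\mathcal M)=\max\{R_k:(R_1,\dots,R_k)\in\mathcal R(\mathcal M)\}.$$
The value of the bypass at these rates is
$$\Delta=\rho(\mathcal N)-\rho(\mathcal N').$$

## IV. Prior Work

The edge removal problem was introduced in [3] and [1]. Later work extended the loss bound to further families of codes [4] and related it to strong converses [5]. That work asks whether an edge can be worth more than its capacity. For a bypass the answer is known to be no, and we ask how much it is worth.

Chan and Grant [6] encoded membership in $\overline{\Gamma_m^*}$ as the achievability of a rate vector. Dougherty and Zeger [7] converted general demands into unicast demands. Kamath, Anantharam, Tse and Wang [8] showed that two unicast sessions are as hard as any number for exact zero-error achievability. Linear codes were shown to be insufficient in [9].

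Undecidability of exact solvability was proved by Li [10]; see also Kühne and Yashfe [11]. The asymptotic result that we use is the following.

**Theorem A** (Yashfe [12, Theorem 1]). *No algorithm decides, given $m$ and $h:2^{[m]}\to\mathbb Z$, whether $h\in\overline{\Gamma_m^*}$.*

Recent preprints prove undecidability for unconditional linear information inequalities [13] and for further problems about entropy cones, including a gap problem [14]. The preprint [15] limits the accuracy with which an algorithm can estimate the capacity of a Gaussian network. To our knowledge, no earlier result limits the computable accuracy of the value of an edge in the networks of [1].

Two obstacles separate our theorem from the undecidability of achievability. First, a function just outside $\overline{\Gamma_m^*}$ ordinarily gives a rate vector just outside the capacity region, whereas we need the gain to drop from $\delta$ to $0$. Second, the network must be solved by routing once $e$ is deleted. We overcome both by making the spare capacity on the links that encode $h$ proportional to the traffic on the bypass. The resulting constraints are homogeneous, so they have either solutions at every scale or only the zero solution.

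Two parts of the construction are borrowed. Fixing an entropy by means of two bundles of links with complementary capacities follows [6]. Using the message of another session as a mask, in order to enforce a functional dependence with unicast demands, follows [7] and [8].

## V. Results

We first record the cut-set bounds on $\Delta$ and describe the network. The main result is in Section V-C, and its consequences follow it.

### A. Cut-Set Bounds

For $\mathcal A\subseteq[k]$, consider two minimum cuts in $\mathcal N'$: one from the sources of $\mathcal A$ to $a$, and one from $a$ to the sinks of $\mathcal A$. Let $c(\mathcal A)$ be the smaller of their capacities. Applying the max-flow min-cut theorem on each side of $a$ shows that $\mathcal R(\mathcal N')$ is achieved by routing and is described by
$$\sum_{s\in\mathcal A}R_s\le c(\mathcal A),\qquad\mathcal A\subseteq[k].$$
Adding $e$ to either cut separates the sources of $\mathcal A$ from the sinks of $\mathcal A$ in $\mathcal N$. Hence $\sum_{s\in\mathcal A}R_s\le c(\mathcal A)+\delta$ on $\mathcal R(\mathcal N)$. Comparing the constraints with $k\in\mathcal A$ gives
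$$0\le\Delta\le\delta. \tag{1}$$

### B. The Network $\mathcal N_h$

Let $h$ be admissible, and put
$$r=h([m]),\qquad p_0=r(2^m-1),\qquad p=p_0+r.$$
Partition $[p_0]$ into possibly empty sets $\mathcal B_{\mathcal A}$ and $\mathcal B'_{\mathcal A}$, one pair for each nonempty $\mathcal A\subseteq[m]$, with
$$|\mathcal B_{\mathcal A}|=h(\mathcal A),\qquad|\mathcal B'_{\mathcal A}|=r-h(\mathcal A).$$
Let $\mathcal D=\{p_0+1,\dots,p\}$.

A *test* is a pair $(\mathcal A,\mathcal J)$ in which $\mathcal A\subseteq[m]$ is nonempty and either

- $\mathcal J=\bigcup_{i\in\mathcal A}\mathcal B_{\{i\}}$, or
- $\mathcal J=\mathcal B_{\mathcal C}$ for some $\mathcal C\supseteq\mathcal A$.

Number the tests $1,\dots,\tau$. If test $t$ is $(\mathcal A,\mathcal J)$, put
$$\mathcal J_{t,1}=\mathcal B_{\mathcal A},\qquad\mathcal J_{t,2}=\mathcal J,\qquad\mathcal J_{t,3}=\mathcal B'_{\mathcal A}.$$

The network has four sessions. The first three are held at the rates
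$$R_1=r+1,\qquad R_2=1,\qquad R_3=p+3\tau. \tag{2}$$

Table I defines the network. We use the same symbol for a link and for the word that it carries, and we abbreviate
$$V=(U_1,U_2,M_3),\qquad\mathbf G=(G_0,\dots,G_r),\qquad\mathbf K=(K_{t,i})_{t\in[\tau],\,i\in[3]},$$
$$\Phi_0=T_{\mathcal D},\qquad\Phi_t=(F_{t,2},F_{t,3})\quad(t\in[\tau]).$$

**Table I. The network $\mathcal N_h$.**

| Link or node | Capacity | Inputs |
|---|---|---|
| $E_j$, $0\le j\le r$ | $1$ | $M_1$ |
| $G_0$ | $1$ | $E_0,\dots,E_r$ |
| $G_1$ | $1$ | $E_1,\ M_2$ |
| $G_j$, $2\le j\le r$ | $1$ | $E_j,\ G_{j-1}$ |
| $U_1$ | $r+1$ | $\mathbf G,\ M_4$ |
| $U_2$ | $1$ | $M_2,\ M_4$ |
| **bypass** $W$ | $\delta$ | $E_0,\ G_r$ |
| **hub** $a$ | | $U_1,\ U_2,\ M_3$ |
| $P_j$, $0\le j\le p$ | $1$ | $V$ |
| $T_j$, $j\in[p]$ | $1$ | $P_j,\ W$ |
| $S_0$ | $1$ | $P_0,\ W$ |
| $S_j$, $j\in[p]$ | $1$ | $P_{j-1},\ T_j$ |
| $F_{t,1}$ and $F_{t,3}$, $t\in[\tau]$ | $1$ each | $V,\ \Phi_{t-1}$ |
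| $F_{t,2}$, $t\in[\tau]$ | $1$ | $V,\ F_{t,1}$ |
| $K_{t,i}$, $t\in[\tau]$, $i\in[3]$ | $1$ | $F_{t,i},\ T_{\mathcal J_{t,i}}$ |
| sink 1 | | $V,\ \Phi_\tau$ |
| sink 2 | | $S_0$ |
| sink 3 | | $S_1,\dots,S_p,\ \mathbf K$ |
| sink 4 | | $V$ |

Each link in the table has its own tail and head. Each listed input reaches the tail of that link, or the listed node, through a connecting edge of capacity $R_1+R_2+R_3$. The connecting edge starts at source $s$ if the input is $M_s$, at the hub if it is $V$, and at the head of the named link otherwise. There are no other edges.

The sources, the links listed above the bypass, and the tail of the bypass lie in $\mathcal V_1$. All remaining nodes except $a$ lie in $\mathcal V_2$. Thus $\mathcal N_h$ is a hub network, and it is computable from $h$.

The design rests on a circular dependence. Session 4 can gain only if the hub is spared some amount $x$ of $M_1$. That information must reach sink 1 through the links $T_j$, which session 3 fills. Sending an amount $y$ of $M_2$ over the bypass frees room $y$ on every $T_j$. But this traffic occupies each of $G_1,\dots,G_r$, which session 1 can afford only if $x\ge ry$. The tests allow $ry$ to pass through links with room $y$ only if those links realize the function $yh$.

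### C. Main Result

**Theorem 1.** *Let $h$ be admissible. The rates (2) are achievable by routing in $\mathcal N_h'$, and $\rho(\mathcal N_h')=0$. At these rates:*

1. *if $h\in\overline{\Gamma_m^*}$, then $\Delta=\delta$ for every $\delta\in(0,1]$;*
2. *if $h\notin\overline{\Gamma_m^*}$, then $\Delta=0$ for every $\delta>0$.*

Sessions 1, 2 and 3 cannot exceed the rates (2), because of the links next to source 1 and to sinks 2 and 3. In the second case, therefore, no session can gain from the bypass unless another loses.

*Proof.* In $\mathcal N'_h$, route the sessions as follows.

- Session 1 uses the paths $E_j,G_j,U_1,a$ for $0\le j\le r$.
- Session 2 uses the path $U_2,a,P_0,S_0$.
- Session 3 uses the paths $a,P_j,T_j,S_j$ for $j\in[p]$, and the paths $a,F_{t,i},K_{t,i}$.

The links $U_1$ and $U_2$ separate sources 1, 2 and 4 from the sinks in $\mathcal N_h'$, and their total capacity is $R_1+R_2$. Hence $\rho(\mathcal N_h')=0$.

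**Part 1.** Let $h\in\overline{\Gamma_m^*}$ and $\eta>0$. By Lemma 1 in Appendix A, for arbitrarily large $q$ there are a set $\mathcal X\subseteq\{0,1\}^{rq}$ with $\log|\mathcal X|\ge(r-\eta)q$ and maps
$$z_{\mathcal A}:\mathcal X\to\{0,1\}^{qh(\mathcal A)},\qquad z'_{\mathcal A}:\mathcal X\to\{0,1\}^{q(r-h(\mathcal A))}$$
such that, for every nonempty $\mathcal A\subseteq[m]$:

- **(a)** the pair $(z_{\mathcal A},z'_{\mathcal A})$ is injective;
- **(b)** $z_{\mathcal A}$ and $(z_{\{i\}})_{i\in\mathcal A}$ are functions of one another.

Take the block length $n=\lceil(r+1)q/\delta\rceil$, which is at least $(r+1)q$. Divide the first three messages into $n$-bit words, named after the links that will carry them:
$$M_1=(E_0,\dots,E_r),\qquad M_2=S_0,\qquad M_3=(S_1,\dots,S_p,\mathbf K).$$
Write $E_0=(X,E_0')$, where $X$ has $rq$ bits and is restricted to $\mathcal X$. Write $E_j=(E_j^\circ,E_j')$ for $j\ge1$ and $S_j=(S_j^\circ,S_j')$ for $j\ge0$, where the first part has $q$ bits. Let $M_4=(M_4',M_4'')$, with parts of $rq$ and $q$ bits.

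On the source side, send
$$\begin{aligned}
G_0&=(E_1^\circ,\dots,E_r^\circ,E_0'), & G_j&=(S_0^\circ,E_j')\quad(j\in[r]),\\
U_1&=(M_4',E_0',E_1,\dots,E_r), & U_2&=(M_4'',S_0'),\\
W&=(X,S_0^\circ).
\end{aligned}$$
Each word is a function of its inputs and fits its link. In particular, $W$ has $(r+1)q\le n\delta$ bits. The hub learns everything except $X$ and $S_0^\circ$.

Define $q$-bit blocks $\zeta_1,\dots,\zeta_p$, all functions of $X$, by
$$\zeta_{\mathcal B_{\mathcal A}}=z_{\mathcal A}(X),\qquad\zeta_{\mathcal B'_{\mathcal A}}=z'_{\mathcal A}(X),\qquad\zeta_{\mathcal D}=X.$$
With $S_{p+1}^\circ=0$, send
$$P_j=(S_{j+1}^\circ,S_j'),\qquad T_j=(\zeta_j,S_j').$$
Then $S_0$ can be read from $(P_0,W)$, and $S_j$ from $(P_{j-1},T_j)$.

If test $t$ is $(\mathcal A,\mathcal J)$, send
$$F_{t,1}=K_{t,1}\oplus z_{\mathcal A}(X),\qquad F_{t,2}=K_{t,2}\oplus z_{\mathcal A}(X),\qquad F_{t,3}=K_{t,3}\oplus z'_{\mathcal A}(X),$$
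where short strings are padded with zeros. The word $\Phi_0$ contains $X$, and $V$ contains $\mathbf K$. By (a) and induction on $t$, each pair $(V,\Phi_t)$ reveals $X$, so these words can be computed from their inputs. By the definition of the blocks and by (b), the string added to $K_{t,i}$ is a function of $T_{\mathcal J_{t,i}}$. Hence $K_{t,i}$ can be recovered from its inputs.

Sink 1 learns $X$ from $(V,\Phi_\tau)$ and the rest of $M_1$ from $V$. Sink 4 reads $M_4$ from $V$. All four sinks therefore decode without error. Sessions 2 and 3 have exactly the rates (2), session 1 has rate at least $R_1-\eta$, and session 4 has rate $(r+1)q/n$. Letting $q\to\infty$ and then $\eta\to0$ gives $\Delta\ge\delta$. Equality follows from (1).

**Part 2.** Let $\delta>0$ be arbitrary, and suppose that $(R_1,R_2,R_3,R_4)\in\mathcal R(\mathcal N_h)$ with $R_4>0$. We show that $h\in\overline{\Gamma_m^*}$.

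Take a sequence of codes whose rates tend to this vector and whose error probabilities tend to zero. Pass to a subsequence along which every joint entropy of the messages and the links of Table I, divided by the block length, converges. Denote the limits by $\mathsf H$ and the corresponding mutual informations by $\mathsf I$. They satisfy the Shannon inequalities.

We say that $Y$ *determines* $Z$ if $\mathsf H(Z|Y)=0$, and we call variables *independent* if $\mathsf H$ is additive on them. The messages are independent, with $\mathsf H(M_s)=R_s$. Each link is determined by its inputs and has entropy at most its capacity. By Fano's inequality, the inputs of each sink determine its message.

Let $\bar M=(M_2,M_3)$. We use two consequences of (2).

- The $r+1$ unit links $E_j$ determine $M_1$ given the other messages, so their joint entropy is $r+1$. Thus they are independent of one another. Being functions of $M_1$, they are jointly independent of $(\bar M,M_4)$.
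- The $R_2+R_3$ unit links in $(S_0,\dots,S_p,\mathbf K)$ determine $\bar M$, whose entropy is $R_2+R_3$. Thus they are independent, each has entropy one, and $\bar M$ determines them. Likewise, $M_3$ determines $(S_1,\dots,S_p,\mathbf K)$, and hence so does $V$.

We also use the following inequality. If $\mathsf H(F)\le1$, $\mathsf H(K)=1$, and $(F,Z)$ determines $K$, then
$$\mathsf H(F|Z,K)=\mathsf H(F|Z)-\mathsf H(K|Z)\le\mathsf I(K;Z). \tag{3}$$

Define
$$g(\cdot)=\mathsf H(\cdot\,|V),\qquad x=g(M_1),\qquad y=\mathsf I(\bar M;W),$$
and write $g(Z|Y)$ for $\mathsf H(Z|Y,V)$.

*Step 1: $x\ge ry$.* Fix $j\in[r]$. The word $W$ is determined by $G_j$ together with $(E_0,E_{j+1},\dots,E_r)$. The latter tuple is independent of $(\bar M,E_1,\dots,E_j)$, and hence of $(\bar M,G_j)$. Therefore $y\le\mathsf I(\bar M;G_j)$, which gives $\mathsf H(G_j|\bar M)\le1-y$. Since $(\mathbf G,\bar M,M_4)$ determines $V$,
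$$r+1-x=\mathsf I(M_1;V)\le\mathsf I(M_1;\mathbf G|\bar M,M_4)\le\sum_{j=0}^r\mathsf H(G_j|\bar M)\le1+r(1-y).$$
Thus
$$x\ge ry. \tag{4}$$

*Step 2: each $T_j$ has room at most $y$.* For $j\in[p]$, let $\Omega_j=(W,P_0,\dots,P_{j-1})$. Then
$$\mathsf I(\bar M;\Omega_j)\le y+j.$$
The tuple $\Omega_j$ determines $T_1,\dots,T_{j-1}$ and $S_0,\dots,S_{j-1}$. The three variables $(S_0,\dots,S_{j-1})$, $S_j$ and $\mathbf K$ are independent and are determined by $\bar M$. Therefore
$$\mathsf I(\bar M;\Omega_j)\ge j+\mathsf I(S_j;\Omega_j)+\mathsf I(\mathbf K;\Omega_j).$$
Now $V$ determines $(P_{j-1},S_j)$, and $(T_j,P_{j-1})$ determines $S_j$. Using (3) and the last two displays, we obtain
$$g(T_j)\le\mathsf H(T_j|P_{j-1},S_j)\le\mathsf I(S_j;P_{j-1})\le y-\mathsf I(\mathbf K;\Omega_j). \tag{5}$$

*Step 3: the masks do not leak.* Let $\lambda=\mathsf I(\mathbf K;T_{[p_0]})$. For $j\in\mathcal D$, the tuple $\Omega_j$ determines $T_{[p_0]}$, so (5) gives $g(T_j)\le y-\lambda$.

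For each $0\le t\le\tau$, the pair $(V,\Phi_t)$ determines $\Phi_\tau$ and hence $M_1$. Thus
$$x\le g(\Phi_t). \tag{6}$$
Taking $t=0$ and using (4), we get $ry\le x\le r(y-\lambda)$. Consequently,
$$x=ry,\qquad\lambda=0. \tag{7}$$
Since $V$ determines $K_{t,i}$ and $\mathcal J_{t,i}\subseteq[p_0]$, inequality (3) now gives
$$g(F_{t,i}|T_{\mathcal J_{t,i}})\le\mathsf I(K_{t,i};T_{\mathcal J_{t,i}})=0. \tag{8}$$

*Step 4: the links $T_j$ realize $yh$.* Let test $t$ be $(\mathcal A,\mathcal J)$. By (8) and (5),
$$g(F_{t,3})\le g(T_{\mathcal B'_{\mathcal A}})\le(r-h(\mathcal A))\,y.$$
With (6) and (7), this gives $g(F_{t,2})\ge h(\mathcal A)y$.

Given $V$, the tuple $T_{\mathcal B_{\mathcal A}}$ determines $F_{t,1}$ by (8), and $F_{t,1}$ determines $F_{t,2}$. Hence
$$h(\mathcal A)y\le g(F_{t,2})\le g(T_{\mathcal B_{\mathcal A}})\le h(\mathcal A)y.$$
Equality holds throughout, so $g(T_{\mathcal B_{\mathcal A}}|F_{t,2})=0$. Also $g(F_{t,2}|T_{\mathcal J})=0$ by (8). Every test $(\mathcal A,\mathcal J)$ therefore satisfies
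$$g(T_{\mathcal B_{\mathcal A}})=h(\mathcal A)y,\qquad g(T_{\mathcal B_{\mathcal A}}|T_{\mathcal J})=0. \tag{9}$$

Put $Z_i=T_{\mathcal B_{\{i\}}}$. Apply (9) to the test $(\mathcal A,\bigcup_{i\in\mathcal A}\mathcal B_{\{i\}})$ and to the tests $(\{i\},\mathcal B_{\mathcal A})$ for $i\in\mathcal A$. It follows that, given $V$, the tuples $Z_{\mathcal A}$ and $T_{\mathcal B_{\mathcal A}}$ determine one another. Thus
$$g(Z_{\mathcal A})=y\,h(\mathcal A)\qquad\text{for all }\mathcal A\subseteq[m]. \tag{10}$$

*Step 5: $y>0$.* Suppose that $y=0$. Then $x=0$ by (7), so $V$ determines $M_1$.

Let $\Theta=(U_2,M_3,M_4)$. This tuple is independent of $M_1$. It is determined by $V$, because sink 4 decodes. The pair $(\mathbf G,\Theta)$ determines $V$ and hence $M_1$, so
$$\mathsf H(\mathbf G|\Theta,M_1)=\mathsf H(\mathbf G|\Theta)-\mathsf H(M_1|\Theta)\le(r+1)-(r+1)=0.$$
Thus $V$ determines $\mathbf G$. It also determines $E_0$, and therefore $W$. It follows that $V$ determines the inputs of every sink, and hence all four messages. Then
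$$R_1+R_2+R_3+R_4\le\mathsf H(V)\le R_1+R_2+R_3,$$
contradicting $R_4>0$.

To finish, note that for each code the function $\mathcal A\mapsto\frac1nH(Z_{\mathcal A}|V)$ is a nonnegative combination of entropy functions, one for each value of $V$. It lies in the closed convex cone $\overline{\Gamma_m^*}$, and so does its limit. By (10), this limit is $yh$. Since $y>0$, we conclude that $h\in\overline{\Gamma_m^*}$. ∎

### D. Computable Bounds

Fix a rational $\delta\in(0,1]$. An *instance* is a four-session hub network with bypass capacity $\delta$ and all other capacities integer, together with integer rates such that $(R_1,R_2,R_3,0)\in\mathcal R(\mathcal N')$.

**Corollary 1.** *No algorithm distinguishes the instances with $\Delta=0$ from those with $\Delta=\delta$. Moreover:*

1. *an algorithm that returns a rational upper bound on $\Delta$ for every instance returns at least $\delta$ on infinitely many instances with $\Delta=0$;*
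2. *an algorithm that returns a rational lower bound on $\Delta$ for every instance returns at most $0$ on infinitely many instances with $\Delta=\delta$.*

*Proof.* An inadmissible integer function lies in $\overline{\Gamma_m^*}$ exactly when it is zero. Theorem A therefore holds for admissible inputs, and Theorem 1 gives the first claim.

If either numbered claim failed, the returned bound would distinguish the two kinds of instance with finitely many exceptions. Storing those exceptions in a table would contradict the first claim. ∎

For example, the linear programming bound based on the Shannon inequalities is a computable upper bound. It remains so after adding any fixed finite list of valid linear information inequalities with rational coefficients. Every such bound assigns the bypass its full capacity on infinitely many instances where its value is zero.

### E. Linear Network Coding

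In [1], the loss from deleting an edge is also bounded for linear codes. The next result shows that linear codes can miss the entire value of a bypass. Define $\Delta_{\rm lin}$ like $\Delta$, using the closure of the rates achieved by linear codes of any block length over any finite field. Routing is linear, so $\rho(\mathcal N')$ is unchanged.

**Corollary 2.** *There is a four-session hub network, with fixed rates for three of its sessions, such that $\Delta_{\rm lin}=0$ for every $\delta>0$, while $\Delta=\delta$ for every $\delta\in(0,1]$.*

*Proof.* The rank function of any four subspaces satisfies Ingleton's inequality [16]. In entropy notation, it reads
$$I(Z_3;Z_4)\le I(Z_3;Z_4|Z_1)+I(Z_3;Z_4|Z_2)+I(Z_1;Z_2). \tag{11}$$
A well-known entropy function violates it. Take independent uniform bits $Z_1,Z_2$, with $Z_3=\min(Z_1,Z_2)$ and $Z_4=\max(Z_1,Z_2)$. The right side of (11) is zero and the left side is positive.

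The convex cone $\overline{\Gamma_4^*}$ has nonempty interior in $\mathbb R^{15}$. Indeed, it contains the fifteen linearly independent functions $\mathcal A\mapsto\mathbf 1[\mathcal A\cap\mathcal C\ne\emptyset]$, for $\emptyset\ne\mathcal C\subseteq[4]$. Its rational points are therefore dense in it. After scaling, we obtain an integer point $h\in\overline{\Gamma_4^*}$ that violates (11). By Theorem 1, the network $\mathcal N_h$ has $\Delta=\delta$ for $\delta\le1$.

Suppose that $\Delta_{\rm lin}>0$, and apply Part 2 of the proof of Theorem 1 to a sequence of linear codes. For such a code, $H(Z_{\mathcal A}|V)$ is proportional to the dimension of the sum of the row spaces of the $Z_i$, $i\in\mathcal A$, taken modulo the row space of $V$. This function of $\mathcal A$ satisfies (11), and so does the limit $yh$. Since $y>0$, this contradicts the choice of $h$. ∎

### F. Three Sessions

Almost the whole gap survives with one session fewer.

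**Corollary 3.** *Fix rationals $\delta\in(0,1]$ and $\epsilon\in(0,1)$. For three-session hub networks with bypass capacity $\delta$, all other capacities integer, and integer fixed rates, no algorithm distinguishes $\Delta=0$ from $\Delta\ge(1-\epsilon)\delta$.*

*Proof.* Multiplying $h$ by a positive integer does not affect its membership in $\overline{\Gamma_m^*}$, so we may assume that $r/(r+1)\ge1-\epsilon$.

In $\mathcal N_h$, merge sources 2 and 3, and merge sinks 2 and 3. This gives a single session with message $\bar M$ and rate $R_2+R_3$. Delete $U_2$, so that the hub receives $V=(U_1,\bar M)$. The fixed rates can still be routed without the bypass. Session 1 then fills $U_1$, so $\rho(\mathcal N')=0$.

If $h\in\overline{\Gamma_m^*}$, use the code of Part 1 with $M_4''$ omitted. It gives $\Delta\ge r\delta/(r+1)$.

Conversely, suppose that $\Delta>0$. The links $S_0,\dots,S_p,\mathbf K$ are still independent, of entropy one, and determined by $\bar M$. They are determined by $V$ because $V$ now contains $\bar M$. Steps 1–4 of Part 2 therefore apply unchanged, and Step 5 applies with $\Theta=(\bar M,M_4)$. Hence $h\in\overline{\Gamma_m^*}$, and Theorem A completes the proof. ∎

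## VI. Conclusion

In the networks of [1], a bypass of capacity $\delta$ raises the rate of one session by an amount between $0$ and $\delta$ when the other rates are fixed. With four sessions, it is undecidable which extreme occurs, although the network without the bypass is solved by routing. With three sessions, no algorithm narrows the interval by any fixed fraction.

We have not settled the case of two sessions. Nor have we determined the best computable accuracy when all rates may be perturbed at once, as in the shift by $\delta\cdot\mathbf 1$ in Corollary 1 of [1]. Our converse relies on the fixed rates being met exactly in the limit.

## Appendix A: Labels from Type Classes

The first half of the following proof is the standard passage from entropies to type classes; see, for example, [17].

**Lemma 1.** *Let $h\in\overline{\Gamma_m^*}$ be admissible, let $r=h([m])$, and let $\eta>0$. For arbitrarily large $q$, there are a set $\mathcal X\subseteq\{0,1\}^{rq}$ with $\log|\mathcal X|\ge(r-\eta)q$ and maps $z_{\mathcal A},z'_{\mathcal A}$ from $\mathcal X$ to strings of $qh(\mathcal A)$ and $q(r-h(\mathcal A))$ bits, respectively, that satisfy (a) and (b) of Section V-C.*

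*Proof.* Fix $\epsilon>0$. Choose finitely valued random variables $Z_1,\dots,Z_m$ with $|H(Z_{\mathcal A})-h(\mathcal A)|<\epsilon$ for all $\mathcal A$. By continuity, we may take their joint distribution to be rational. Let $q$ be a multiple of its common denominator. Let $\mathcal X_0$ be the set of length-$q$ sequences of $m$-tuples with exactly this empirical distribution.

Projection onto the components in $\mathcal A$ maps $\mathcal X_0$ onto the type class of $Z_{\mathcal A}$, which has $2^{qH(Z_{\mathcal A})+O(\log q)}$ elements. All fibers have the same size, because permutations of the $q$ positions act transitively on the image.

Put $d=\lceil3\epsilon q\rceil$. For large $q$, we have $\log|\mathcal X_0|\ge rq-d$. For each nonempty $\mathcal A$, the image has at most $2^{qh(\mathcal A)+d}$ elements, and each fiber has at most $2^{q(r-h(\mathcal A))+d}$ elements.

For each nonempty $\mathcal A$, give every element of $\mathcal X_0$ two labels. The first has $qh(\mathcal A)+d$ bits and names its projection. The second has $q(r-h(\mathcal A))+d$ bits and names its position in its fiber. These labels satisfy (a) and (b), but each is $d$ bits too long.

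Classify the elements by the last $d$ bits of all their labels, and let $\mathcal X$ be a largest class. Each element has $2^{m+1}-2$ labels, so
$$\log|\mathcal X|\ge rq-2^{m+1}d.$$
This is at least $(r-\eta)q$ when $\epsilon$ is small and $q$ is large. The last $d$ bits of every label are constant on $\mathcal X$, so deleting them preserves (a) and (b). Finally, (a) implies $|\mathcal X|\le2^{rq}$, and we may identify $\mathcal X$ with a subset of $\{0,1\}^{rq}$. ∎
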